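# A Shorter Route to the Bias of Variance Estimators for Blocked Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pashley and Miratrix gave a variance estimator for experiments whose blocks differ in size and may contain a single treated or control unit, and they found its exact bias. Their proof and the shorter one outlined in Ding's textbook both calculate the second moment of each block's residual and then reassemble the overall variance. We give a proof that needs neither step. The estimator differs from the squared point estimate only by products of estimates from distinct blocks, so the bias formula follows from independence. The same idea gives short proofs of their two unbiasedness theorems for infinite populations.

## 1 Introduction

Since Neyman (1923/1990), standard errors for experiments have been justified by the randomization itself. Blocked designs strain this approach when an arm of some block holds only one unit, because that arm has no sample variance. For matched pairs, the usual remedy is to use the spread of the estimated effects across pairs (Imai, 2008). Pashley and Miratrix (2021), hereafter PM, extended this remedy to blocks of unequal size. Their main theorem gives the exact bias of the resulting estimator and shows that it is conservative, and unbiased when all blocks share the same average effect.

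PM prove the theorem by splitting each residual into three parts, evaluating the six terms of its square, and solving a coupled linear system for the weights. The simplest proof we know of in the literature is outlined by Ding (2024, Theorem 7.3 and Problem 7.9). It expresses the variance of each residual through the block variances and then recombines these into the variance of the point estimate.

Our proof does not calculate any variance or covariance. We subtract the squared point estimate from the variance estimator and observe that the resulting polynomial has no square terms. The expectation of such a polynomial in independent variables is its value at their means, and this is the theorem.

The ingredients have precedents. Estimating a variance by a squared estimate minus an estimate of the squared target is a standard device in survey sampling (e.g., Horvitz and Thompson, 1952). Mukerjee et al. (2018) and Mukerjee and Dasgupta (2019) build conservative estimators on the fact that products of effects of distinct units or whole-plots are estimable. For other estimators, Fogarty (2018) and Bai et al. (2026) obtain exact biases by calibrating the diagonal of a quadratic form. PM themselves record the diagonal of their estimator in their Supplementary Material B, where they take it from the system solved in their bias proof. Our contribution is to read the diagonal off directly and to make that observation the entire proof.

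Section 2 fixes notation, Section 3 states the main theorem, and Section 4 treats infinite populations. All proofs are in the Supplementary Material below. Part A.1 proves the main theorem, and Part C compares that proof with Ding's.

## 2 Setup and notation

There are $n$ units in $K$ blocks of sizes $n_1,\dots,n_K$. Unit $i$ has potential outcomes $Y_i(t)$ and $Y_i(c)$ and effect $\delta_i=Y_i(t)-Y_i(c)$. Independently across blocks, a uniformly random set of $n_{t,k}\ge1$ units of block $k$ is treated, leaving $n_{c,k}\ge1$ controls. The symbol $\mathcal S$ denotes the sample together with its blocks and arm sizes, so that only the assignment is random given $\mathcal S$.

Let $\tau_{k,\mathcal S}$ be the average of the $\delta_i$ in block $k$, and let $\widehat\tau_k$ be the treated mean minus the control mean in that block. With $w_k=n_k/n$, the sample average treatment effect and its estimator are

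$$
\tau_{\mathcal S}=\sum_k w_k\tau_{k,\mathcal S},\qquad \widehat\tau=\sum_k w_k\widehat\tau_k .
$$

Each arm is a simple random sample of its block, and the blocks are randomized independently. Therefore

$$
\mathbb E[\widehat\tau_k\mid\mathcal S]=\tau_{k,\mathcal S},\qquad
\mathbb E[\widehat\tau_j\widehat\tau_k\mid\mathcal S]=\tau_{j,\mathcal S}\,\tau_{k,\mathcal S}\quad(j\ne k). \tag{1}
$$

The main theorem uses nothing else about the design.

## 3 Variance estimation

### 3.1 Small blocks of varying size

Suppose that $n_k<n/2$ for every $k$.

**Unified Small Block Variance Estimator (PM):**

$$
\widehat\sigma^2_p=\sum_k a_k(\widehat\tau_k-\widehat\tau)^2,\qquad
a_k=\frac{n_k^2}{(n-2n_k)\left(n+\sum_j\frac{n_j^2}{n-2n_j}\right)}. \tag{2}
$$

In terms of the block proportions, $a_k=c_k/D$, where

$$
c_k=\frac{w_k^2}{1-2w_k},\qquad D=1+\sum_k c_k .
$$

### 3.2 Finite sample bias

**Theorem 3.2.1** (PM, Theorem 3.4.1). *If $n_k<n/2$ for every $k$, then*

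$$
\mathbb E[\widehat\sigma_p^2\mid\mathcal S]-\operatorname{var}(\widehat\tau\mid\mathcal S)
=\sum_k a_k(\tau_{k,\mathcal S}-\tau_{\mathcal S})^2 .
$$

Supplementary Material A.1 gives the proof. Since every $a_k$ is positive, the bias is nonnegative, and it is zero exactly when the block average effects are all equal. The theorem does not require the blocks to be small. In an experiment with both large and small blocks it may also be applied to the small blocks alone, with $n$ counting only their units.

*Remark.* The proof shows that $\widehat\sigma^2_p-\widehat\tau^{\,2}$ involves only products from distinct blocks. It does not need their coefficients, but these have a familiar form:

$$
\widehat\sigma_p^2=\widehat\tau^{\,2}-\sum_{j<k}\pi_{jk}\widehat\tau_j\widehat\tau_k,\qquad
\pi_{jk}=\frac{w_jw_k}{D}\left(\frac1{1-2w_j}+\frac1{1-2w_k}\right). \tag{3}
$$

The $\pi_{jk}$ are the joint inclusion probabilities of Brewer (1963) and Durbin (1967) for drawing two blocks with inclusion probabilities proportional to size (see Cochran, 1977, pp. 261–263). Thus $\widehat\sigma_p^2$ is the squared point estimate minus the average product of the estimates from two blocks drawn in this way. We have not seen this connection noted before. Supplementary Material A.2 derives (3).

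## 4 Infinite population frameworks

We now let the sample be random and write $\tau$ for the population average treatment effect. Expectations cover both sampling and assignment. We assume that the sum of the squared potential outcomes in the sample has finite expectation.

**Related work**

The usual matched pairs estimator is unbiased when pairs are sampled (Imai, 2008), but conservative when units are sampled from fixed strata (Imbens, 2011). PM studied these two frameworks, and simple random sampling, for unequal blocks. The three results below are theirs, with a slightly weaker hypothesis in the last.

### 4.1 Simple random sampling, flexible blocks

Here $n$ units are drawn independently from the population. They are then blocked by any rule applied before randomization, so the number and sizes of the blocks may be random. Let $s_k^2(z)$ be the sample variance of the observed outcomes in arm $z$ of block $k$, and put $\widehat\sigma_k^2=s_k^2(t)/n_{t,k}+s_k^2(c)/n_{c,k}$.

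**Theorem 4.1.1** (PM, Theorem 4.2.1). *If every arm of every block has at least two units, then*

$$
\widehat\sigma^2_{SRS}=\sum_k\frac{n_k(n_k-1)}{n(n-1)}\widehat\sigma_k^2+\sum_k\frac{n_k}{n(n-1)}(\widehat\tau_k-\widehat\tau)^2
$$

*has expectation $\operatorname{var}(\widehat\tau)$.*

The proof, in Supplementary Material B, uses pairs of distinct units in place of pairs of distinct blocks. It shows why the blocking rule does not matter: every pair is counted equally, whether or not its members share a block.

### 4.2 Stratified sampling, fixed blocks

Here block $k$ is a sample of fixed size $n_k$ from an infinite stratum with population share $w_k$ and average effect $\tau_k$. The strata are sampled independently, and $\tau=\sum_k w_k\tau_k$.

**Corollary 4.2.1** (PM, Corollary 4.3.2). *If $n_k<n/2$ for every $k$, then*

$$
\mathbb E[\widehat\sigma_p^2]-\operatorname{var}(\widehat\tau)=\sum_k a_k(\tau_k-\tau)^2 .
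$$

The proof is in Supplementary Material A.3.

### 4.3 Random sampling of strata, structural blocks

Here $K$ whole blocks are drawn independently from a population of blocks, so the sizes and weights are random. If the event that all $n_k<n/2$ is not certain, we assume it has positive probability and condition the conclusion on it.

**Theorem 4.3.1** (PM, Theorem 4.4.1). *If $\mathbb E[\tau_{k,\mathcal S}\mid n_k]=\tau$, then $\mathbb E[\widehat\sigma_p^2]=\operatorname{var}(\widehat\tau)$. In particular, this holds when a block's average effect is independent of its size.*

PM's argument treats the between-block variance separately and verifies a second identity for the weights. Conditioning on the block sizes makes both steps unnecessary, as Supplementary Material A.3 shows.

## 5 Discussion

All of these results have the same explanation. The squared point estimate minus the variance estimator consists of products over distinct blocks or units, and the expectations of such products are immediate. The frameworks differ only in what those products estimate. When they estimate the square of the target, the variance estimator is unbiased.

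---

# Supplementary Material

## A Bias and construction of $\widehat\sigma_p^2$

### A.1 Proof of Theorem 3.2.1 (Finite sample)

*Proof.* For $x\in\mathbb R^K$, put $\bar x=\sum_k w_kx_k$ and

$$
f(x)=\sum_k a_k(x_k-\bar x)^2-\bar x^2 .
$$

Since $a_k=c_k/D$ and $D=1+\sum_k c_k$,

$$
Df(x)=\sum_k c_k\,x_k(x_k-2\bar x)-\bar x^2. \tag{4}
$$

The coefficient of $x_k^2$ on the right is $c_k(1-2w_k)-w_k^2=0$. So $f$ is a linear combination of the products $x_jx_k$ with $j\ne k$, and (1) gives $\mathbb E[f(\widehat\tau_1,\dots,\widehat\tau_K)\mid\mathcal S]=f(\tau_{1,\mathcal S},\dots,\tau_{K,\mathcal S})$. That is,

$$
\mathbb E[\widehat\sigma_p^2\mid\mathcal S]-\mathbb E[\widehat\tau^{\,2}\mid\mathcal S]
=\sum_k a_k(\tau_{k,\mathcal S}-\tau_{\mathcal S})^2-\tau_{\mathcal S}^2 .
$$

As $\widehat\tau$ has mean $\tau_{\mathcal S}$, adding $\tau_{\mathcal S}^2$ to both sides gives the theorem. ∎

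### A.2 Construction of the weights and Equation (3)

This subsection is not needed for any of the theorems.

The weights do not have to be known in advance. Identity (4) holds for arbitrary $c_k\ge0$, with $D=1+\sum_kc_k$ and $a_k=c_k/D$. The square terms vanish exactly when $c_k(1-2w_k)=w_k^2$ for each $k$. Each of these equations has a single unknown, and it has a nonnegative solution exactly when $w_k<1/2$. This yields both the estimator (2) and its restriction on block sizes.

For $j<k$, the coefficient of $x_jx_k$ in (4) is

$$
-2(c_jw_k+c_kw_j+w_jw_k)
=-w_jw_k\left(\frac{2w_j}{1-2w_j}+\frac{2w_k}{1-2w_k}+2\right)=-D\pi_{jk},
$$

which proves (3). Since $f(1,\dots,1)=-1$, the $\pi_{jk}$ sum to one.

### A.3 Proofs of Corollary 4.2.1 (Stratified sampling) and Theorem 4.3.1 (Random sampling of strata)

*Proof of Corollary 4.2.1.* The $\widehat\tau_k$ are independent with means $\tau_k$. So (1) holds unconditionally with $\tau_k$ in place of $\tau_{k,\mathcal S}$, and the proof in A.1 applies unchanged. ∎

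*Proof of Theorem 4.3.1.* Condition on a value of $N=(n_1,\dots,n_K)$ with all $n_k<n/2$. This fixes the coefficients of $f$. The blocks remain independent, since each is conditioned only on its own size, and each $\tau_{k,\mathcal S}$ has mean $\tau$. Averaging (1) therefore gives

$$
\mathbb E[\widehat\tau_k\mid N]=\tau,\qquad \mathbb E[\widehat\tau_j\widehat\tau_k\mid N]=\tau^2\quad(j\ne k).
$$

Hence $\mathbb E[\widehat\tau\mid N]=\tau$ and, because $f$ has no square terms,

$$
\mathbb E[\widehat\sigma_p^2-\widehat\tau^{\,2}\mid N]=f(\tau,\dots,\tau)=-\tau^2 .
$$

Averaging over these values of $N$ gives $\mathbb E[\widehat\sigma_p^2]=\mathbb E[\widehat\tau^{\,2}]-\tau^2=\operatorname{var}(\widehat\tau)$. ∎

## B Proof of Theorem 4.1.1 (Simple random sampling)

*Proof.* Since $\mathbb E[\widehat\tau]=\mathbb E[\tau_{\mathcal S}]=\tau$, it suffices to show that $\widehat\tau^{\,2}-\widehat\sigma^2_{SRS}$ has mean $\tau^2$. Using $\sum_kn_k(\widehat\tau_k-\widehat\tau)^2=\sum_kn_k\widehat\tau_k^2-n\widehat\tau^{\,2}$ and $n\widehat\tau=\sum_kn_k\widehat\tau_k$, we get

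$$
n(n-1)\big(\widehat\tau^{\,2}-\widehat\sigma^2_{SRS}\big)
=\sum_{j\ne k}n_jn_k\widehat\tau_j\widehat\tau_k+\sum_kn_k(n_k-1)\big(\widehat\tau_k^2-\widehat\sigma_k^2\big). \tag{5}
$$

By (1), the expectation of the first sum given $\mathcal S$ is the sum of $\delta_i\delta_{i'}$ over ordered pairs of units in different blocks.

For the second sum, note that any $m\ge2$ numbers with mean $\bar y$ and sample variance $s^2$ satisfy

$$
\bar y^2-\frac{s^2}{m}=\frac{(\sum_iy_i)^2-\sum_iy_i^2}{m(m-1)}=\frac{1}{m(m-1)}\sum_{i\ne i'}y_iy_{i'} .
$$

Applying this to each arm of block $k$ gives

$$
\widehat\tau_k^2-\widehat\sigma_k^2=A_{tt}-A_{tc}-A_{ct}+A_{cc},
$$

where $A_{zz'}$ is the average of $Y_i(z)Y_{i'}(z')$ over ordered pairs $i\ne i'$ in the block with $i$ assigned to $z$ and $i'$ to $z'$. Given $\mathcal S$, the number of such pairs is fixed, and every ordered pair is equally likely to be among them. So $\mathbb E[A_{zz'}\mid\mathcal S]$ is the average of $Y_i(z)Y_{i'}(z')$ over all $n_k(n_k-1)$ ordered pairs. Combining the four terms, the expectation of the second sum in (5) given $\mathcal S$ is the sum of $\delta_i\delta_{i'}$ over ordered pairs of distinct units in the same block.

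Together, the two sums give

$$
\mathbb E\big[\widehat\tau^{\,2}-\widehat\sigma^2_{SRS}\mid\mathcal S\big]=\frac1{n(n-1)}\sum_{i\ne i'}\delta_i\delta_{i'} .
$$

The right side does not depend on the blocking. Its mean is $\tau^2$ because the units are independent draws. ∎

## C Connecting to Ding (2024)

Work given $\mathcal S$, and let $v_k=\operatorname{var}(\widehat\tau_k)$ and $V=\operatorname{var}(\widehat\tau)$. Completing the outline in Ding's Problem 7.9 takes four steps.

1. Calculate $V=\sum_kw_k^2v_k$.
2. Calculate $\operatorname{var}(\widehat\tau_k-\widehat\tau)=V+(1-2w_k)v_k$, allowing for the dependence between $\widehat\tau_k$ and $\widehat\tau$.
3. Write each expected squared residual as this variance plus $(\tau_{k,\mathcal S}-\tau_{\mathcal S})^2$.
4. Multiply by $c_k$, sum, and use step 1 to collect the variance terms into $DV$.

Both that argument and ours use $c_k(1-2w_k)=w_k^2$, which is the definition of the weights. The proof in A.1 applies it before taking expectations, so the $v_k$ never arise. The moment calculations in steps 1–3 and the recombination in step 4 are replaced by reading one coefficient in (4) and applying (1).

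Ding's argument is already short, so for Theorem 3.2.1 the saving is a few lines. The saving over PM's proofs of the population theorems is larger. In particular, Part B needs neither Neyman's variance formula nor a decomposition of the treatment effect variance within and between blocks.
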